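# Data-Driven Polynomial Sliding Variables with Noisy Data: A Sharp $\sqrt{\log R}$ Degree Bound for Even-Degree Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the degree that a polynomial sliding variable must have when it is designed from noisy data, for the system class of Samari et al. (2025). We assume that the system has $n\ge3$ states, that the library for the upper dynamics contains all nonconstant monomials up to an even degree, and that the set of models compatible with the data has nonempty interior. The sliding motion is to be certified on $r_0\le|x|\le R$ by one input-to-state stability (ISS) Lyapunov function, common to these models and with a fixed ratio between its quadratic bounds. We prove that the degree must then be at least of order $\sqrt{\log R}$, for every plant and every amount of data. In particular, no global design of this kind exists, and the design condition of Samari et al. is infeasible under these assumptions. The order is attained when the leading part of the upper dynamics has a continuous homogeneous stabilizer, the data are sufficiently accurate, and $r_0$ and the ratio are sufficiently large. Under a geometric condition on the leading part, it is also attained by sliding variables of the explicit form that Samari et al. use.

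## 1 Introduction

A sliding mode controller can only be as good as its sliding variable, since this variable fixes the dynamics once the reaching phase is over. When the plant is known only through noisy data, one sliding variable has to serve every model that could have produced those data.

Samari et al. (2025) design such a variable for systems whose upper dynamics are polynomial and are driven by the last state. Their sum-of-squares condition returns a polynomial virtual control law and a global quadratic ISS Lyapunov function for all compatible models. They demonstrate the method on a quadratic plant with $n=2$. Since the condition is only sufficient, one may hope to treat further plants by raising the degree, by using a richer Lyapunov function, or by defining the sliding manifold implicitly.

Related sufficient conditions are given by Guo et al. (2020) for stabilization and by Chen et al. (2024) for ISS. Huang et al. (2025) admit rational feedback and a wider class of common Lyapunov functions. While these works enlarge the set of available designs, they do not give the degree that a design must have. On the negative side, Ahmadi et al. (2011) show that polynomial Lyapunov functions may fail to exist, and Zhao et al. (2026) obtain sharp bounds on their degree on a ball. Those results concern the certificate for a known vector field. Here the certificate is not restricted to any algebraic class, and the bound concerns the design itself.

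Our starting point is the classical fact that a homogeneous polynomial vector field of even degree is never asymptotically stable (Hahn 1967). That fact does not constrain feedback of higher degree than the plant, or nonpolynomial homogeneous feedback (Coron and Praly 1991; Jerbi et al. 2016). We show that a polynomial sliding variable of degree $k$ can evade the parity obstruction over at most $O(k^2)$ orders of magnitude of the state.

**Central Contribution.** Consider $n\ge3$, a full monomial library of even degree, and a compatible set with nonempty interior.

1. A polynomial sliding variable of degree $k$ can be certified up to radius $R$, by a common Lyapunov function with condition number $\mu^2$, only if $\log R=O(k(k+\log\mu))$ for a fixed inner radius (Theorem 1).
2. If the leading part has a continuous homogeneous stabilizer and the data are accurate enough, degree $O(\sqrt{\log R})$ suffices. The Lyapunov function and the ultimate bound do not depend on $R$ (Theorem 2).
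3. Under a geometric condition on the leading part, the same order is reached in the explicit form of Samari et al. (Theorem 3).

We also classify the plants with $n=3$ and a nonzero virtual input vector, in both parities (Corollary 3).

The constructions use geometrically spaced zeros and poles, as in Newman (1964), and clear denominators to represent a sign, as in Beigel et al. (1995). Rational approximation of the sign function on $1\le|t|\le R$ to a fixed accuracy needs degree of order $\log R$ (see Sherstov 2009). We reach $\sqrt{\log R}$ by taking a high odd root of a very crude approximation.

**Notation.** The Euclidean norm is $|\cdot|$, the unit sphere of $\mathbb R^m$ is $\mathbb S$, and $e$ is the last coordinate vector. A *form* is a homogeneous polynomial. For other functions, homogeneity means positive homogeneity. Degrees are total degrees, $s_+=\max\{s,0\}$, and $\mathrm{sat}_K$ is the projection onto $[-K,K]$.

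## 2 Problem Formulation

### 2.1 System Description

Writing $x\in\mathbb R^m$, $m=n-1$, for the upper state and $v$ for the last state, the system of Samari et al. (2025) is
$$\dot x=p(x)+av+d,\qquad \dot v=f_n(x,v)+b_nu+d_n. \tag{1}$$
Here $p$ is a polynomial map of degree at most $D\ge2$ with $p(0)=0$. The vector $a$ and all coefficients of $p$ are unknown. We call $(p,a)$ a *model*, identify it with its coefficient matrix $S$, and write $p_D$ for the part of $p$ of degree $D$.

The models compatible with an experiment of $\mathcal T$ samples form the set
$$\mathcal C=\{S:(\mathcal O^+-S\mathcal G)(\mathcal O^+-S\mathcal G)^\top\preceq\mathcal Y\},\qquad \mathcal Y=(1+\varkappa)\mathcal T\bar d^{\,2}I+(1+\varkappa^{-1})\Gamma\Gamma^\top .$$
The matrix $\mathcal G$ holds the samples of $v$ and of the monomials, and $\mathcal O^+$ holds the approximate samples of $\dot x$. The number $\bar d$ bounds $|d|$, the matrix $\Gamma\Gamma^\top$ bounds the differentiation error, and $\varkappa>0$.

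**Assumption 1.** The set $\mathcal C$ has nonempty interior.

**Remark 1.** If $|d|<\bar d$ at even one sampling instant, the true model satisfies the matrix inequality strictly, so Assumption 1 holds. The lower bound uses no other property of $\mathcal C$. The upper bounds require $\mathcal C$ to lie in a given neighborhood of the true model. This holds for sufficiently accurate data, because $\mathcal C$ has diameter at most $2\|\mathcal Y\|^{1/2}\lambda_{\min}(\mathcal G\mathcal G^\top)^{-1/2}$ when $\mathcal G$ has full row rank.

### 2.2 Design Objective

For $0<r_0<R\le\infty$, let $\mathcal X(r_0,R)=\{x\in\mathbb R^m:r_0\le|x|\le R\}$. We call this set a *shell*.

**Definition 1.** A polynomial $\sigma(x,v)$ is a *polynomial sliding variable* on a shell if there is a function $\varphi$ such that
$$\operatorname{sign}\sigma(x,v)=\operatorname{sign}(v-\varphi(x))$$
for all $x$ in the shell and all $v\in\mathbb R$. It is *explicit* if $\sigma=v-\varphi(x)$.

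The function $\varphi$ is continuous, since the sets $\{\varphi<v\}$ and $\{\varphi>v\}$ are relatively open. The definition covers polynomial virtual control laws, rational laws with positive denominator, and every polynomial with $\partial\sigma/\partial v>0$. Whichever reaching law is used, the motion on $\sigma=0$ obeys $\dot x=p+a\varphi+d$.

**Definition 2.** The variable $\sigma$ is *$(r_0,R,\mu)$-certified* for a set of models if there are a $C^1$ function $V$ and constants $\kappa,\rho>0$ such that
$$|x|^2\le V(x)\le\mu^2|x|^2,\qquad \nabla V\cdot(p+a\varphi+d)\le-\kappa V+\rho|d|^2 \tag{2}$$
for all $x\in\mathcal X(r_0,R)$, all $d\in\mathbb R^m$, and all models in the set.

This is Definition 2 of Samari et al. (2025), normalized and restricted to a shell. Suppose that $R$ exceeds $\max\{\mu r_0,\sqrt{\rho/\kappa}\,\bar d\}$. Then this maximum is an ultimate bound for all sliding motions with $|x(0)|<R/\mu$.

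> **Problem 1.** For fixed $r_0$ and $\mu$, determine how the least degree of a polynomial sliding variable that is $(r_0,R,\mu)$-certified for $\mathcal C$ grows with $R$.

## 3 Degree Bounds

Section 3.1 proves the lower bound. Sections 3.2 and 3.3 give matching implicit and explicit designs.

### 3.1 Lower Bound

The first lemma is a variant of the classical fact that an even map of a sphere has even degree.

**Lemma 1.** *Let $m\ge2$. Let $g:\mathbb S\to e^\perp$ be continuous and even, and let $f:\mathbb S\to\mathbb R$ be continuous and either even or odd. Then $g(\theta)+f(\theta)e=\lambda\theta$ for some $\theta\in\mathbb S$ and $\lambda\ge0$.*

**Proof.** Suppose not, and put $G=g+fe$. By compactness, the conclusion also fails for all maps uniformly close to $G$. We may therefore assume that $g$ and $f$ are smooth, with the same parities. By Sard's theorem, we may also assume that $0$ is a regular value of $f$: add a small generic constant if $f$ is even, and a small generic linear function if $f$ is odd.

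The vector $(1-t)G(\theta)-t\theta$ is nonzero for $0\le t\le1$. Hence $G/|G|$ is homotopic to the antipodal map and has odd degree.

Now choose a regular value of $g/|g|:f^{-1}(0)\to\mathbb S\cap e^\perp$. It is also a regular value of $G/|G|$, with the same preimage. This preimage is invariant under $\theta\mapsto-\theta$, so the degree is even, a contradiction. ∎

We next use the inequality of Brudnyi and Ganzburg (1973). If $\mathcal K\subset\mathbb R^\nu$ is a convex body, $E\subset\mathcal K$ has positive volume, and $P$ is a polynomial of degree at most $\ell$, then
$$\sup_{\mathcal K}|P|\le\Big(\frac{4\nu\operatorname{vol}\mathcal K}{\operatorname{vol}E}\Big)^{\ell}\sup_E|P|. \tag{3}$$
It implies that a law of low degree is nearly even or nearly odd on a net of rays, over some long range of radii.

**Lemma 2.** *Given $m$, $\delta,\eta\in(0,1)$ and $K\ge1$, there is $C_0$ with the following property. Let $\Pi(x,\beta)$ be a polynomial of degree at most $\ell$ with $\operatorname{sign}\Pi(x,\beta)=\operatorname{sign}(\beta-\psi(x))$ on $\mathcal X(r_1,R)\times\mathbb R$. Suppose that $L\ge1$ and*
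$$\log(R/r_1)\ge C_0\ell(\ell+\log L).$$
*Then there are an interval $[r,Lr]\subset[r_1,R]$, a finite set $X=-X\subset\mathbb S$ at distance less than $\delta$ from every point of $\mathbb S$, and an even or odd function $c:X\to[-K,K]$ such that*
$$|\mathrm{sat}_K\psi(t\xi)-c(\xi)|\le\eta\qquad(\xi\in X,\ r\le t\le Lr). \tag{4}$$

**Proof.** Write $\Pi=\sum_{i=0}^\ell\Pi_i$, with $\Pi_i$ homogeneous of degree $i$ in $x$. Let $\|\cdot\|$ be the maximum norm on $\mathbb S\times[-K,K]$.

Choose $\gamma\in(0,1)$ so that $8(m+1)K\gamma/\eta$ is less than the normalized measure of a cap of radius $\delta$. Put $b=C_1\ell$, where $C_1$ depends only on $\gamma$ and ensures $2/(\exp b-1)<\gamma^\ell$ for all $\ell\ge1$.

The convex function $s\mapsto\max_i(\log\|\Pi_i\|+is)$ has at most $\ell+1$ affine pieces. If $C_0$ is large enough, one piece covers a subinterval of $[\log r_1,\log R]$ of length $2b+\log L$. Let $j$ be its slope. Removing length $b$ from both ends gives a range $t\in[r,Lr]$ on which
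$$\|\Pi_i\|t^i\le\exp(-b|i-j|)\,\|\Pi_j\|t^j\quad\text{for all } i.$$
Summing over $i\ne j$, we obtain on $\mathbb S\times[-K,K]$
$$|t^{-j}\Pi(t\xi,\beta)-\Pi_j(\xi,\beta)|<\gamma^\ell\|\Pi_j\|. \tag{5}$$

Call $\beta\in[-K,K]$ *good for $\xi$* if $|\Pi_j(\xi,\beta)|\ge\gamma^\ell\|\Pi_j\|$, and *bad* otherwise. Apply (3) to $\Pi_j$, with $\mathcal K$ the product of the unit ball and $[-K,K]$, and with
$$E=\{(t\xi,\beta):0\le t\le1,\ \beta\text{ bad for }\xi\}.$$
It follows that the bad pairs have normalized measure at most $4(m+1)\gamma$.

By Markov's inequality and the choice of $\gamma$, every open cap of radius $\delta$ contains a point $\xi$ whose bad values have total length less than $\eta$. Such points form a symmetric set, and by compactness we can select $X$ among them. For $\xi\in X$, every open subinterval of $[-K,K]$ of length $\eta$ then contains a good $\beta$. For such $\beta$ and all $t\in[r,Lr]$, (5) gives
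$$\operatorname{sign}(\beta-\psi(\pm t\xi))=(\pm1)^j\operatorname{sign}\Pi_j(\xi,\beta)\ne0 .$$

If $j$ is even, no good $\beta$ separates two of the numbers $\psi(\pm t\xi)$. Their saturations therefore differ by at most $\eta$, and we take any one of them as $c(\xi)=c(-\xi)$.

If $j$ is odd, every good $\beta$ separates the set $\{\psi(t\xi)\}_t$ from the set $\{\psi(-t\xi)\}_t$. One set then lies above $K-\eta$ and the other below $-K+\eta$. We take $c(\xi)=-c(-\xi)=\pm K$ accordingly. ∎

**Theorem 1.** *Let $n\ge3$, let $D$ be even, and let Assumption 1 hold. There are constants $C,r_*>0$, depending only on $n$, $D$ and a ball contained in $\mathcal C$, with the following property. If a polynomial sliding variable of degree $k$ is $(r_0,R,\mu)$-certified for $\mathcal C$, then*
$$\log\frac{R}{\max\{r_0,r_*\}}\le Ck\,(k+\log\mu). \tag{6}$$

**Proof.** It suffices to treat finite $R$.

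*Step 1: Normalization.* Choose an interior model $(p^*,a^*)$ with $a^*\ne0$. After rotating $x$ and scaling $v$, we have $a^*=e$. Write $p^*_D=g+p_ee$ with $g\perp e$ and $p_e$ a scalar form, and put
$$\psi(x)=\frac{\varphi(x)+p_e(x)}{|x|^D}.$$

Since $D$ is even, $(p^*+|x|^Dw',a)$ is a model for every $w'\in\mathbb R^m$. It belongs to $\mathcal C$ when $w'$ and $a-e$ are small. For a given point $x$ and a given vector $w$, the choice
$$w'=w+|x|^{-D}\big[(a-e)p_e(x)-(p^*-p^*_D)(x)\big]$$
makes its closed-loop field at $x$ equal to $|x|^D\big(g(x/|x|)+w+a\psi(x)\big)$. This $w'$ is small if $w$ and $a-e$ are small and $|x|$ is large.

Hence there are $\varepsilon\in(0,1)$ and $r_*$, independent of $\sigma$ and $V$, such that (2) with $d=0$ gives
$$\nabla V(x)\cdot\big(g(x/|x|)+w+a\psi(x)\big)\le0\qquad(|w|\le\varepsilon,\ |a-e|\le\varepsilon) \tag{7}$$
on $\mathcal X(r_1,R)$, where $r_1=\max\{r_0,r_*\}$.

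*Step 2: An outward direction.* Let $M\ge1$ bound both $|g|$ and its Lipschitz constant on $\mathbb S$. Set
$$K=\frac{16M}{\varepsilon},\quad h=\frac{\varepsilon}{50K},\quad \delta=h^2,\quad \eta=\frac{\varepsilon}{50},\quad L=17\mu .$$
The polynomial $\Pi(x,\beta)=\sigma(x,\beta|x|^D-p_e(x))$ has the sign of $\beta-\psi(x)$ and degree at most $\ell=k(D+1)$.

Suppose that (6) fails for a sufficiently large $C$. Then Lemma 2 supplies $r$, $X$ and $c$. Define
$$f(\theta)=\frac{\sum_{\xi\in X}(\delta-|\theta-\xi|)_+\,c(\xi)}{\sum_{\xi\in X}(\delta-|\theta-\xi|)_+}.$$
This function is continuous and has the parity of $c$, while $g$ is even. Lemma 1 gives $\theta\in\mathbb S$ and $\lambda\ge0$ with
$$g(\theta)+f_0e=\lambda\theta,\qquad f_0=f(\theta). \tag{8}$$
The number $f_0$ is an average of values of $c$ at points within $\delta$ of $\theta$. In each of two cases, we now find a curve along which $V$ does not increase but $|x|$ grows by a factor greater than $\mu$.

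*Step 3: The case $|f_0|\ge K/2$.* Let $\iota=\operatorname{sign}f_0$. By (8),
$$|\theta-\iota e|\le 2M/|f_0|\le\varepsilon/4 .$$
Choose $\xi\in X$ within $\delta$ of $\theta$ with $\iota c(\xi)\ge K/2$. By (4), $\iota\psi(t\xi)\ge K/4$ on $[r,Lr]$.

At $x=t\xi$, take $w=0$ and $a=\iota\xi-g(\xi)/\psi(t\xi)$. Then $|a-e|\le\delta+\varepsilon/4+\varepsilon/4\le\varepsilon$, and (7) reads
$$|\psi(t\xi)|\,\nabla V(t\xi)\cdot\xi\le0 .$$
Thus $L^2r^2\le V(Lr\xi)\le V(r\xi)\le\mu^2r^2$, a contradiction.

*Step 4: The case $|f_0|<K/2$.* Now $\lambda\le M+K/2\le K$. Choose $\xi_1\in X$ within $\delta$ of $(\theta+he)/|\theta+he|$. Since $f_0$ is an average, there is $\xi_0\in X$ within $\delta$ of $\theta$ such that $f_0$ lies in the closed interval between $c(\xi_0)$ and $c(\xi_1)$. Put
$$a=\frac{|\theta+he|\,\xi_1-\xi_0}{h},\qquad \hat x(s)=\xi_0+sa\quad(0\le s\le h).$$
Then $|a-e|\le3\delta/h=3h\le\varepsilon$, $|\hat x-\theta|\le2h$, and $\big|\hat x/|\hat x|-\theta\big|\le4h$.

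The endpoints $s=0$ and $s=h$ lie on the rays through $\xi_0$ and $\xi_1$. Let $b(s)$ be affine, with value $2\eta$ at an endpoint where $c\ge f_0$ and value $-2\eta$ at the other endpoint, where $c\le f_0$. Put $\lambda'=\lambda+\varepsilon/4$ and
$$w(s)=\lambda'\hat x+(b-f_0)a-g(\hat x/|\hat x|).$$
By (8),
$$w=\lambda(\hat x-\theta)+\tfrac\varepsilon4\hat x+ba-f_0(a-e)+g(\theta)-g(\hat x/|\hat x|).$$
Therefore $|w|\le2Kh+\varepsilon/2+4\eta+\tfrac32Kh+4Mh\le\varepsilon$. For $t\in[2r,Lr/2]$ we have $r\le t|\hat x(s)|\le Lr$, and (7) becomes
$$\nabla V(t\hat x)\cdot\big(\lambda'\hat x+H(t,s)a\big)\le0,\qquad H(t,s)=\psi(t\hat x(s))-f_0+b(s). \tag{9}$$

By (4) and $|f_0|+\eta<K$, we have $H\ge\eta$ at one endpoint of $[0,h]$ and $H\le-\eta$ at the other, for all these $t$. So $[0,h]$ is either forward or backward invariant for the equation
$$\lambda't\,\frac{ds}{dt}=H(t,s).$$
Peano's theorem, applied in the invariant direction, gives a solution $s:[2r,Lr/2]\to[0,h]$.

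The curve $x(t)=t\hat x(s(t))$ has velocity $(\lambda'\hat x+Ha)/\lambda'$. By (9), $V$ does not increase along it. However, it starts at norm at most $4r$ and ends at norm at least $Lr/4>4\mu r$. This contradicts (2). ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, no polynomial sliding variable is certified with $R=\infty$. In particular, the condition in Theorem 1 of Samari et al. (2025) is infeasible, whatever degrees are chosen for its decision variables.*

**Proof.** The first claim follows from (6). By the S-procedure argument of Samari et al., a solution of their condition would give an explicit sliding variable that satisfies (2) on $\mathbb R^m$ for all of $\mathcal C$, after scaling $V$. ∎

**Remark 2.** For a quadratic $V=x^\top Px$ there is a short argument. On the hyperplane $x^\top Pa=0$, the form $x^\top Pp_D(x)$ is odd, so it is positive somewhere for some compatible model. Theorem 1 shows that changing the Lyapunov function, or passing to rational or implicit laws, does not remove the obstruction.

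**Remark 3.** The restrictions on $n$ and $D$ are both needed. Let $n=2$ and $D$ be even, and let $\mathcal C$ be compact with $a>0$ on it. Then $\varphi=-\Lambda(x+x^{D+1})$ works globally for large $\Lambda$, in line with the simulation of Samari et al. If $D$ is odd, then $\varphi=0$ is certified with $R=\infty$ and large $r_0$ for all models near $p=-|x|^{D-1}x$.

### 3.2 A Matching Sliding Variable

From now on, $(p^*,a^*)$ denotes the true model.

**Assumption 2.** There is a continuous function $\varphi_0$, homogeneous of degree $D$, such that the origin of $\dot x=p_D^*(x)+a^*\varphi_0(x)$ is asymptotically stable.

Such a law can be approximated using polynomials and the single nonpolynomial function $|x|$. The next lemma allows us to eliminate $|x|$ at low cost.

**Lemma 3.** *For every $\eta\in(0,1)$ there is $C$ with the following property. For each $R\ge3$, there are an odd integer $N\ge D$ and polynomials $A,B\ge1$ on $\mathbb R^m$, with $N,\deg A,\deg B\le C\sqrt{\log R}$, such that*
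$$\omega(x)=\Big(\frac{A(x)}{|x|B(x)}\Big)^{1/N}$$
*satisfies $|\omega-1|\le\eta$ and $|x||\nabla\omega|\le\eta$ on $\mathcal X(1,R)$.*

**Proof.** Let $T=\lceil\sqrt{\log R}\,\rceil$. Consider the factors $1+\exp(-2lT)|x|^2$ for $0\le l<2T$. Let $A$ be their product over even $l$, and $B$ their product over odd $l$. Both have degree $2T$. With $s=\log|x|\in[0,T^2]$ and $F(s)=\log(1+\exp 2s)$,
$$N\log\omega=-s+\sum_{l=0}^{2T-1}(-1)^lF(s-lT).$$

The function $F'$ increases from $0$ to $2$, so the alternating sum of the derivatives lies in $[0,2]$. Thus the right side has derivative in $[-1,1]$.

If $F(s)$ is replaced by $2s_+$, the right side becomes a triangular wave with values in $[0,T]$. This replacement changes it by at most $\sum_l\exp(-2|s-lT|)\le3$. Hence $|N\log\omega|\le4T$.

It remains to take for $N$ the least odd integer that is at least $\max\{D,8T/\eta\}$. ∎

We will verify (2) through Young's inequality. For $|x|\ge1$, the bounds
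$$|x|^2\le V\le\mu^2|x|^2,\qquad|\nabla V|\le C'|x|,\qquad\nabla V\cdot(p+a\varphi)\le-c'|x|^{D+1} \tag{10}$$
imply (2) with $\kappa=c'/(2\mu^2)$ and $\rho=C'^2/(2c')$.

**Theorem 2.** *Under Assumption 2, there are a neighborhood $\mathcal N$ of $(p^*,a^*)$ and constants $r_0\ge3$, $\mu$, $C$ with the following property. For every finite $R>r_0$, some polynomial $\sigma$ of degree at most $C\sqrt{\log R}$, with $\partial\sigma/\partial v>0$ on $\mathbb R^n$, is $(r_0,R,\mu)$-certified for $\mathcal N$. Moreover, $V,\kappa,\rho$ do not depend on $R$, and $|\varphi|\le C|x|^D$ on the shell.*

**Proof.** By Rosier (1992), a continuous, homogeneous, asymptotically stable vector field has a $C^1$ strict Lyapunov function that is homogeneous of degree two. Take such a $V$ for $p_D^*+a^*\varphi_0$, scaled so that $V\ge|x|^2$. By homogeneity, there are $\mathcal N$, $r_0$ and $\eta_0>0$ such that (10) holds with fixed constants, for all models in $\mathcal N$, wherever
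$$|x|\ge r_0\quad\text{and}\quad|\varphi-\varphi_0|\le\eta_0|x|^D. \tag{11}$$

Approximate $\varphi_0$ on $\mathbb S$ by a polynomial, and homogenize its even and odd parts with powers of $|x|^2$. This gives an integer $q$ and forms $P$, $Q$ of degrees $\nu=2q+D$ and $\nu-1$ such that
$$\Big|\frac{P+|x|Q}{|x|^{2q}}-\varphi_0\Big|\le\frac{\eta_0}2|x|^D. \tag{12}$$
Let $M\ge1$ bound $|Q|$ on $\mathbb S$. Put $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\tilde v=\langle x\rangle^{2q}v-P(x)$. Take $A,B,N$ from Lemma 3 and define
$$\sigma=B\big(\tilde v^N+\eta^N\langle x\rangle^{\nu(N-1)}\tilde v\big)-A\,|x|^{N-1}Q^N .$$
Since $N-1$ is even, this is a polynomial with $\partial\sigma/\partial v>0$. Its degree is at most $\max\{\deg A,\deg B\}+\nu N$.

Let $x$ lie in the shell and put $w=\omega|x|Q$. The equation $\sigma=0$ reads
$$\tilde v^N+\eta^N\langle x\rangle^{\nu(N-1)}\tilde v=w^N .$$
So $\tilde v$ has the sign of $w$, and $|\tilde v|\le|w|\le2M\langle x\rangle^\nu$. Consequently,
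$$|w-\tilde v|^N\le|w|^N-|\tilde v|^N\le2M\eta^N\langle x\rangle^{\nu N}.$$
Together with $|\omega-1|\le\eta$, this gives
$$\Big|\varphi-\frac{P+|x|Q}{\langle x\rangle^{2q}}\Big|\le3M\eta\langle x\rangle^D .$$
Since $\langle x\rangle/|x|\to1$, this estimate and (12) imply (11) once $\eta$ is small and $r_0$ is large. Neither choice depends on $R$. ∎

The law $\varphi_0$ itself satisfies (11) for all $|x|\ge r_0$. Under Assumption 2, accurate data therefore support a design with $R=\infty$, and the limit in Theorem 1 comes from requiring $\sigma$ to be polynomial.

### 3.3 Explicit Sliding Variables

Let $a^*\ne0$, normalized to $a^*=e$. Write $x=(y,z)\in\mathbb R^{m-1}\times\mathbb R$, and let $g$ be the $y$-component of $p^*_D$. We now assume that $z$ can stabilize the leading part of the $y$-dynamics, as in the integrator setting of Coron and Praly (1991).

**Assumption 3.** There are a function $\zeta_0(x)$ and a positive definite function $U(y)$, both homogeneous of degree one and $C^1$ away from the origin, such that $\partial\zeta_0/\partial z>0$ for $x\neq0$ and
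$$\nabla U(y)\cdot g(x)<0\quad\text{whenever }\zeta_0(x)=0,\ x\ne0 .$$

At such points $y\ne0$, by Euler's identity.

**Lemma 4.** *Under Assumption 3, there are a neighborhood $\mathcal N$ of $(p^*,a^*)$, a radius $r_0\ge3$, and positive constants $\eta,\delta,K,\mu,\kappa,\rho$ with the following property. Let $R\le\infty$, and let $\zeta$ be $C^1$ away from the origin. Suppose that on $\mathcal X(r_0,R)$ we have $|\zeta-\zeta_0|\le\eta|x|$, $|\nabla\zeta-\nabla\zeta_0|\le\eta$, and*

- *(a) $\varphi\zeta\le0$;*
- *(b) $|\varphi|\ge K|x|^D$ wherever $|\zeta|\ge\delta|x|$;*
- *(c) for some $\tau>0$, $|\varphi|\le|x|^D$ wherever $|\zeta|\le\tau|x|$.*

*Then (2) holds on this shell, with one function $V$ for all models in $\mathcal N$.*

**Proof.** Write $r=|x|$. By compactness, there are $c,\delta\in(0,1)$ and $M\ge1$ such that
$$\partial\zeta_0/\partial z\ge2c,\quad|\nabla\zeta_0|\le M-1,\quad|\nabla U|\le M,\quad|p^*_D|\le(M-1)r^D,$$
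and such that $U\ge cr$ and $\nabla U\cdot g\le-4cr^D$ wherever $|\zeta_0|\le2\delta r$. Set
$$\eta=\min\{c,\delta\},\quad\vartheta=\frac c{4M^2},\quad\varepsilon=\frac{\vartheta c}{40M},\quad K=\frac{8(4M^2+c)}{\vartheta c}.$$
Choose $\mathcal N$ and $r_0\ge3$ so that $|a-e|\le\varepsilon$ and $|p-p_D^*|\le\varepsilon r^D$ for $r\ge r_0$. We may assume $\tau\le\min\{\varepsilon,\delta\}$. Define
$$W=\sqrt{U^2+\tau^2r^2}+\vartheta\sqrt{\zeta^2+\tau^2r^2}.$$
This function is $C^1$ for $x\ne0$, because $U^2$ is $C^1$. Its gradient is
$$\nabla W=\alpha\nabla U+\vartheta\beta\nabla\zeta+w,\qquad\alpha=\frac U{\sqrt{U^2+\tau^2r^2}},\quad\beta=\frac\zeta{\sqrt{\zeta^2+\tau^2r^2}},$$
where $|w|\le2\varepsilon$ and $\alpha\nabla U$ is read as zero at $y=0$. In particular, $|\nabla W|\le4M$.

We have $\nabla U\cdot e=0$ and $\nabla\zeta\cdot a\ge c/2$. Hence (a) gives
$$\varphi\,\nabla W\cdot a\le|\varphi|\Big(5M\varepsilon-\frac{\vartheta c}2|\beta|\Big)=\frac{\vartheta c}8|\varphi|\,(1-4|\beta|).$$
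If $|\zeta|\ge\tau r$, then $|\beta|\ge1/2$ and this is at most $-\vartheta c|\varphi|/8$. Otherwise it is at most $cr^D/8$, by (c).

Where $|\zeta|\le\delta r$, we have $|\zeta_0|\le2\delta r$ and $\alpha\ge1/2$. There,
$$\nabla W\cdot p\le(-2c+\vartheta M^2+3M\varepsilon)r^D\le-\tfrac32cr^D .$$
Where $|\zeta|\ge\delta r$, we use $\nabla W\cdot p\le4M^2r^D$ together with (b). In both regions,
$$\nabla W\cdot(p+a\varphi)\le-cr^D .$$

Finally, $c_1r\le W\le4Mr$ with $c_1=\min\{c,\vartheta\delta\}$. So $V=(W/c_1)^2$ satisfies (10), with constants independent of $R$, $\zeta$, $\varphi$ and $\tau$. ∎

**Theorem 3.** *Let Assumption 3 hold, and take $\mathcal N,r_0,\mu,\kappa,\rho$ from Lemma 4. For every finite $R>r_0$, some explicit sliding variable of degree $O(\sqrt{\log R})$ is $(r_0,R,\mu)$-certified for $\mathcal N$ with these constants.*

**Proof.** Polynomials are dense in $C^1(\mathbb S)$. As in (12), there are forms $P$, $Q$ of degrees $2q+1$ and $2q$ such that $(P+|x|Q)/|x|^{2q}$ meets the two closeness conditions of Lemma 4 with $\eta/2$. Apply Lemma 3 with a tolerance, independent of $R$, so small that
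$$\zeta=\frac{P+\omega|x|Q}{|x|^{2q}}$$
meets them with $\eta$. For $\Lambda>0$, define the polynomial
$$\varphi=-\Lambda\big(BP^N+A|x|^{N-1}Q^N\big)=-\Lambda B\big(P^N+(\omega|x|Q)^N\big).$$
Its degree is $O(\sqrt{\log R})$.

For odd $N$, the number $\alpha^N+\beta^N$ has the sign of $\alpha+\beta$ and modulus at least $2^{1-N}|\alpha+\beta|^N$. This gives (a), and it gives $|\varphi|\ge\Lambda2^{1-N}|\zeta|^N$ on the shell. Since $N\ge D$, condition (b) holds for large $\Lambda$. Condition (c) holds because the shell is compact and $\varphi$ vanishes wherever $\zeta$ does. Lemma 4 now applies. ∎

**Corollary 2.** *Let $n\ge3$, let $D$ be even, and let Assumptions 1 and 2 hold, with $\mathcal C$ contained in the neighborhood of Theorem 2. For all sufficiently large fixed $r_0$ and $\mu$, the least degree in Problem 1 is*
$$\Theta\big(\sqrt{\log R}\big)\qquad(R\to\infty).$$
*If Assumption 3 and Theorem 3 replace Assumption 2 and Theorem 2, this holds for both general and explicit sliding variables.*

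**Proof.** Combine Theorem 1 with Theorem 2 or 3. A certificate remains valid when $r_0$ or $\mu$ is increased. ∎

**Remark 4.** By (6), the order is unchanged even if $\mu$ may grow like $\exp\sqrt{\log R}$. The explicit law of Theorem 3 has high gain, and we claim no bound on that gain that is uniform in $R$. All the results concern the sliding motion, and none addresses the reaching phase.

## 4 Examples

### 4.1 A Plant for Which Any Noise Changes the Answer

For any $n\ge3$ and even $D$, consider the upper dynamics
$$\dot y=-y+z^{D-1}y+d_y,\qquad\dot z=v+d_z,\qquad y\in\mathbb R^{n-2}.$$
If the model is known, the law $\varphi=-z-z^{D-2}|y|^2$ and the function $V=|x|^2$ give
$$\dot V=-2V+2x\cdot d\le-V+|d|^2 .$$
So the plant satisfies Assumption 2 of Samari et al. (2025), and degree $D$ suffices globally.

Our Assumption 3 holds with $U=|y|$ and $\zeta_0=z+|x|/2$. Indeed, $\partial\zeta_0/\partial z\ge1/2$. At a nonzero point with $\zeta_0=0$ we have $z<0$, so $\nabla U\cdot g=z^{D-1}|y|<0$.

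Thus, under Assumption 1, no global polynomial design in the sense of Definition 2 exists, however small the noise. For sufficiently accurate data and large fixed $r_0$ and $\mu$, the least degree needed for radius $R$ is $\Theta(\sqrt{\log R})$.

### 4.2 Third-Order Systems

For $n=3$ and $a^*=e$, the function $g(y,z)$ is a scalar form of degree $D$. Consider the condition
$$g(1,z_1)<0<g(-1,z_2)\quad\text{for some }z_1,z_2\in\mathbb R. \tag{13}$$

**Corollary 3.** *Let $n=3$ and $a^*\ne0$, and let $\mathcal C$ be a sufficiently small neighborhood of the true model. Let $r_0$ and $\mu$ be fixed and sufficiently large.*

1. *If (13) fails, some compatible model has initial states from which, with $d=0$, no input $v$ prevents finite escape.*
2. *If (13) holds and $D$ is odd, an explicit sliding variable of degree $D$ is certified with $R=\infty$.*
3. *If (13) holds and $D$ is even, the least degree is $\Theta(\sqrt{\log R})$, for both general and explicit sliding variables.*

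**Proof.** For part 1, we may assume $g(1,\cdot)\ge0$, after replacing $y$ by $-y$ if necessary. Add to the $y$-equation the term $\epsilon y|x|^{D-1}$ if $D$ is odd, and $\epsilon|x|^D$ if $D$ is even. For small $\epsilon>0$, the resulting model is compatible. For large $y$ and every $v$, it satisfies
$$\dot y\ge(\epsilon y-C)|x|^{D-1}\ge\tfrac\epsilon2y^D ,$$
which forces finite escape.

For part 2, Assumption 3 holds with $U=|y|$ and $\zeta_0=z-z_1y$. The polynomial $\varphi=-(K/\delta)|x|^{D-1}\zeta_0$ meets the conditions of Lemma 4 with $\zeta=\zeta_0$ and $R=\infty$.

For part 3, take $U=|y|$ and
$$\zeta_0=z-\frac{z_1-z_2}2\,y-\frac{z_1+z_2}2\sqrt{y^2+\epsilon^2z^2}.$$
For small $\epsilon>0$, we have $\partial\zeta_0/\partial z>0$, and the zeros on the lines $y=1$ and $y=-1$ are close to $z_1$ and $z_2$. So Assumption 3 holds, and Corollary 2 applies. ∎

## 5 Conclusion

For $n\ge3$, a full library of even degree, and a compatible set with nonempty interior, the global guarantee sought by Samari et al. (2025) is out of reach of every polynomial sliding variable. With a common Lyapunov function of fixed condition number, degree $k$ reaches at most radius $\exp(O(k^2))$. For sufficiently accurate data, the exponent $k^2$ is attained whenever the leading part has a continuous homogeneous stabilizer. We leave open the sharp degree when each compatible model may have its own Lyapunov function, and the extension to several virtual inputs.
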